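# Limits of Bias-Reduced *In Silico* Evaluation with High-Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the reusing bias of a learned performance estimator can be removed. For predictors trained by noisy gradient methods, the bootstrap is known to reduce this bias if the model is fixed and the sample size $N$ grows. We instead let the model be arbitrarily large, and measure it by the largest eigenvalue $\kappa$ and the trace $\Lambda$ of its gradient covariance, relative to the injected noise. We construct an estimator of the infinite-data performance that attains the optimal error $\sqrt{\kappa/N}$ whenever $\Lambda\le cN^2$, for any architecture and any number of steps. The quadratic threshold is sharp up to logarithms for every estimator that is linear in the performance function, which includes the usual resampling corrections. If $\kappa=N^{1-o(1)}$, its exponent is sharp for all estimators. Some such restriction is necessary for one-step training: there, nonlinear estimators succeed up to $\Lambda\approx N^{7/3}\kappa^{-1/3}$.

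## 1 Introduction

A molecular optimization method is usually scored by a predictor, because the properties of the molecules it generates have not been measured. The predictor is trained on a finite sample, so the score differs from the one that unlimited data would give.

Kajino, Miyaguchi, and Osogami (2022) call the expected difference the *reusing bias*. They show that it is $O(1/N)$ for algorithms that are entire functions of the data distribution, and that the bootstrap reduces it to $O(1/N^2)$. They also show that training by noisy gradient steps is entire, which brings neural networks into their theory. The constants in these expansions depend on the model, however, and their experiments fit about $10^5$ parameters to samples of size about $10^3$. In this regime, an expansion in $1/N$ does not tell us whether any correction works.

The question of this paper is *how large a predictor can be, relative to the sample, before its reusing bias can no longer be removed*. We answer it in terms of the covariance of the per-example gradients, concatenated over all steps and divided by the noise level. Let $\kappa$ bound its largest eigenvalue and $\Lambda$ its trace. The ratio $\Lambda/\kappa$ is an effective dimension.

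We first show that the bootstrap can fail completely once $\Lambda\gg N^2/\kappa$ (Section 3.1). We then give an estimator whose error is $O(\sqrt{\kappa/N})$ for all $\Lambda\le cN^2$ (Sections 3.2 and 3.3). This error is unavoidable even for a one-dimensional model. The bound requires no convexity or smoothness of the loss and depends only on second moments.

We then show that the threshold $N^2$ is real. No estimator that is linear in the performance function passes it by more than logarithmic factors (Section 4.1). When $\kappa=N^{1-o(1)}$, no estimator of any kind passes it by a polynomial factor (Section 4.2). For smaller $\kappa$ and one-step training, nonlinear estimators are polynomially stronger than all linear ones (Section 4.3). We do not determine their exact threshold.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\gamma$ be the standard normal density, and let $\gamma_\theta(w)=\gamma(\theta-w)$. We write $\nabla^jf(w)[v_1,\dots,v_j]$ for the $j$-th derivative, and $\|\nabla^j f(w)\|_{\rm HS}^2$ for the sum of the squared moduli of its entries. For matrices, $\|\cdot\|$ is the operator norm. Given $m$ observations, $\mathrm{Ave}$ averages over all tuples $(i_1,\dots,i_j)$ of distinct indices.

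## 2 Problem Setting

Let $\mathcal X$ be a finite set of labeled molecules. Its size appears in no bound. We observe $X_1,\dots,X_N$, drawn independently from an unknown distribution $G$ on $\mathcal X$, with empirical distribution $\hat G$.

**Definition 1 (Noisy linear computation).** Given measurable maps $\phi_t$ with values in $\mathbb R^d$, the computation run on $G$ is
$$\theta_t=\mathbb E_{X\sim G}\,\phi_t(X,\theta_1,\dots,\theta_{t-1})+\epsilon_t,\qquad t=1,\dots,T,$$
where the $\epsilon_t$ are independent standard normal vectors. Let $P_G$ be the law of $\theta=(\theta_1,\dots,\theta_T)$.

This is the model of Kajino et al. (2022, Appendix A.3), with dependence on the whole past allowed. Let $\Phi_\theta(x)\in\mathbb R^{dT}$ be the concatenation of the vectors $\phi_t(x,\theta_1,\dots,\theta_{t-1})$. Let $\mu_\theta$ and $\Sigma_\theta$ be its mean and covariance under $G$. Then $P_G$ has density $\gamma(\theta-\mu_\theta)$. To make all integrals finite we assume $\sup_{\theta,x,x'}\|\Phi_\theta(x)-\Phi_\theta(x')\|<\infty$. The value of this supremum is never used.

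Given a measurable *performance function* $g:\mathbb R^{dT}\to[-1,1]$, our target is
$$J(G)=\int g\,dP_G .$$

**Assumption 2.** For every $\theta$, $\|\Sigma_\theta\|\le\kappa$ and $\operatorname{tr}\Sigma_\theta\le\Lambda$. Throughout, $N\ge2$ and $1\le\kappa\le\min(N,\Lambda)$.

The *error* of an estimator $\hat J$ is $(\mathbb E(\hat J-J(G))^2)^{1/2}$. The estimator knows the computation, $g$, $\kappa$, and $\Lambda$.

**Definition 3 (Linear estimator).** An estimator is *linear* if $\hat J=\int g\,d\hat P$ for a finite signed measure $\hat P$ that does not depend on $g$. The measure may depend arbitrarily on the computation, the sample, and independent randomness.

The plug-in estimator $J(\hat G)$ is linear. So are its bootstrap, iterated bootstrap, jackknife, sample-splitting, and Taylor-series corrections, and their Monte Carlo versions.

**Example 4 (Evaluation by a trained predictor).** Train a predictor $f_\theta$ by $T$ gradient steps with step size $\alpha$, adding Gaussian noise of standard deviation $\sigma$ at each step. If the per-example gradient covariance has norm at most $v$ and trace at most $V$, then $\|\Sigma_\theta\|\le T\alpha^2v/\sigma^2$ and $\operatorname{tr}\Sigma_\theta\le T\alpha^2V/\sigma^2$.

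Let the policy be fixed or trained on separate data, and let $g(\theta)$ be its mean predicted property under $f_\theta$, scaled to $[-1,1]$. Then $\mathbb EJ(\hat G)-J(G)$ is exactly the reusing bias. If the policy is trained within the computation as well, $J(G)$ is the infinite-data score of the whole pipeline, written $J(G,G)$ by Kajino et al.

## 3 Dimension-Free Bias Reduction

We first show where the bootstrap breaks down, and then construct an estimator that works up to $\Lambda\le cN^2$.

### 3.1 Breakdown of the Bootstrap

Let $\hat G^\star$ be a bootstrap resample of $\hat G$. The bootstrap-corrected estimator is $2J(\hat G)-\mathbb E[J(\hat G^\star)\mid\hat G]$.

**Proposition 5.** If $\kappa\Lambda/N^2\to\infty$, there are one-step problems satisfying Assumption 2 for which $J(G)\to-1$, while the plug-in and bootstrap-corrected estimators tend to $+1$ in probability.

See Appendix B.1 for the proof. Here the bias is as large as possible, and the bootstrap estimates it to be zero.

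### 3.2 Checked Taylor Estimator

Our approach is to estimate the density $\gamma_\theta(\mu_\theta)$ separately at each trajectory $\theta$. For a smooth function $f$, points $y_1,\dots,y_m$, and a center $w$, define the Taylor U-statistic
$$\mathcal T_wf=\sum_{j=0}^k\frac1{j!}\,\mathrm{Ave}\,\nabla^jf(w)[y_{i_1}-w,\dots,y_{i_j}-w].\tag{1}$$
The center must be close to $\mu_\theta$. We cannot expect this on all trajectories, since later gradients can adapt to the sample. We therefore check the center against independent data. The *outlyingness* of $w$ with respect to points $y_1,\dots,y_{2m}$ is
$$o(w)=\max_{|I|=m}\operatorname{dist}\big(w,\operatorname{conv}\{y_i:i\in I\}\big).$$

Set $m=\lfloor N/4\rfloor$, $k=\lfloor m/4\rfloor-1$, and $r=2^{-22}\sqrt m$. Split the sample into a *pilot block* of size $m$, a *check block* of size $2m$, and a *correction block* of size $m$. For each $\theta$, proceed as follows.

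1. For each nonempty subset $B$ of the pilot block, let $w^B_\theta$ be the mean of $\Phi_\theta(X_i)$ over $i\in B$.
2. Let $o_\theta$ be the outlyingness with respect to the points $\Phi_\theta(X_i)$ of the check block. Let $B(\theta)$ be the first $B$, in a fixed order, with $o_\theta(w^B_\theta)\le2r$.
3. Let $\hat p(\theta)=\mathcal T_w\gamma_\theta$, with $w=w_\theta^{B(\theta)}$ and the points $\Phi_\theta(X_i)$ of the correction block. If $B(\theta)$ does not exist, let $\hat p(\theta)=0$.

The *checked Taylor estimator* is $\hat J=\int g(\theta)\hat p(\theta)\,d\theta$. It is linear and does not use $\kappa$ or $\Lambda$.

### 3.3 Theoretical Guarantee

**Theorem 6.** Suppose $\kappa\le cN$ and $\Lambda\le cN^2$. For every noisy linear computation, every $g$, and every $G$ satisfying Assumption 2, the checked Taylor estimator has error at most $C\sqrt{\kappa/N}$. Conversely, there is a problem with $T=d=1$ on which every estimator has worst-case error at least $c\sqrt{\kappa/N}$.

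See Appendix B.2 for the proof. Its main ingredient strengthens entirety: the derivatives of a noisy linear computation obey a Hilbert–Schmidt bound that depends on neither $d$ nor $T$ (Lemma 10).

## 4 Limits of Bias Reduction

We now examine the condition $\Lambda\le cN^2$. Both lower bounds use a single step, which can be viewed as one noisy gradient step on the least-squares loss $\frac12\|\theta-\phi(x)\|^2$.

### 4.1 Linear Estimators

**Theorem 7.** Let $\kappa=1$ and $\Lambda\ge CN^2\log^2N$. There is a one-step computation such that every linear estimator has error at least $1/3$ for some $g$ and some $G$ satisfying Assumption 2.

See Appendix C.2 for the proof. Together with Theorem 6, this determines the sample complexity of linear estimators. Up to logarithmic factors, error $\varepsilon\le c$ is attainable with $\kappa/\varepsilon^2+\sqrt\Lambda$ examples and not with fewer.

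### 4.2 Arbitrary Estimators

An estimator could inspect $g$ and spend unlimited computation on it. The next result covers such estimators.

**Theorem 8.** Let $1\le s\le N$ be an integer, and suppose
$$\Lambda\ge N^{2+1/s}(N/\kappa)^s(Cs\log N)^{s+1}.$$
There are a one-step computation and a function $g$ such that every estimator has error at least $0.9$ for some $G$ satisfying Assumption 2. In particular, for fixed $\eta\in(0,1]$ and large $N$, this holds whenever $\Lambda\ge N^{2+\eta}$ and $\kappa\ge N^{1-\eta^2/9}$.

See Appendix C.3 for the proof. Each example reveals a hidden polynomial along a random line. The points of the line are pairwise independent, so the covariance is small and the infinite-data run recovers the polynomial. The values on a line are highly redundant, so $N$ examples do not determine it.

### 4.3 Nonlinear Estimators

It is natural to expect that Theorem 7 extends to all estimators. It does not.

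**Theorem 9.** Suppose $\Lambda\ge N^2$. For every one-step computation and every $g$, there is an estimator such that every $G$ satisfying Assumption 2 has
$$\mathbb E(\hat J-J(G))^2\le C\,\frac{\Lambda}{N^2}\Big(\frac\kappa N\Big)^{1/3}.$$

See Appendix D for the proof. The idea is that the center of (1) need not be close to the true mean. It suffices that its error be hard to detect under Gaussian noise. We show that, for every prior, a suitable posterior mean has this property.

### 4.4 Summary

The table collects the results for $\kappa=o(N)$. Success means that the worst-case error tends to zero.

| Estimators and regime | Success if | Failure if |
|---|---|---|
| Plug-in and bootstrap | not studied here | $\Lambda\gg N^2/\kappa$ |
| Best linear, any $T$ | $\Lambda\le cN^2$ | $\Lambda\ge CN^2\log^2N$ |
| Best overall, any $T$, $\kappa=N^{1-o(1)}$ | $\Lambda\le cN^2$ | $\Lambda\ge N^{2+\eta}$ |
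| Best overall, $T=1$, $\kappa=1$ | $\Lambda\ll N^{7/3}$ | $\Lambda\ge CN^4\log^2N$ |

For one-step training, the threshold for arbitrary estimators is therefore $N^{2+o(1)}$ if and only if $\kappa=N^{1-o(1)}$.

## 5 Related Work

The reusing bias, the noisy computation model, and its entirety are due to Kajino et al. (2022). Their analysis fixes the algorithm and lets $N$ grow. Our contribution is to determine how the problem depends on the size of the algorithm.

The closest line of work concerns smooth functionals of a high-dimensional mean. Statistic (1) and an equivalent form of identity (2) below appear in Zhou, Li, and Zhang (2021). Koltchinskii and Li (2023) combine Taylor expansions with sample splitting. Chang and Kuchibhotla (2026) treat infinitely smooth functionals and obtain efficiency for effective dimensions up to $N$ divided by logarithmic factors. These works control operator norms of derivatives and cover much larger classes of functionals. For noisy computations, Theorem 6 allows effective dimension $cN^2/\kappa$, even when the averaged features are chosen adaptively.

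The usefulness of Hilbert–Schmidt bounds on derivatives goes back to Ibragimov, Nemirovskii, and Khas'minskii (1986) in the white noise model. Kong and Valiant (2018) estimate the infinite-data performance of linear prediction from fewer examples than dimensions. In sampling with stochastic gradients, the guarantees of Chen, Chewi, Daskalakis, and Rakhlin (2026) scale linearly with the squared norm of the gradient noise.

A quadratic threshold also appears in adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Gribelyuk et al., 2026). The lower bounds there use an analyst who holds information hidden from the estimator. In Theorem 8, the computation is known and has one step. Hiding a value in a polynomial is due to Shamir (1979), and Elder (2016) used error-correcting codes as hard priors for adaptive analysis.

Our outlyingness is a variant of the median-based estimator of Lugosi and Mendelson (2019). The proof of Theorem 9 borrows the choice of a typical conditioning size from Montanari (2008), and a change of measure over test directions in the spirit of Catoni and Giulini (2017).

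## 6 Conclusion and Future Work

The infinite-data performance of any noisy gradient method can be estimated at the one-dimensional rate as long as its total gradient variance is at most $cN^2$. Linear corrections cannot go substantially further. When $\kappa=N^{1-o(1)}$, neither can any other method.

For small $\kappa$, the exact threshold for nonlinear estimators remains open, as does an extension of Theorem 9 to many steps. Our estimators establish statistical possibility: we have not optimized constants and claim no computational efficiency. They also do not address the misspecification bias, or the realized score of a policy fitted to the evaluation sample itself.

## A Technical Background

### A.1 Derivatives of Noisy Computations

Call a vector or matrix indexed by $\theta$ *predictable* if its $t$-th block of rows depends only on $\theta_1,\dots,\theta_{t-1}$. If $b_\theta$ is predictable, successive integration shows that $\gamma(\theta-b_\theta)$ is a probability density. Under this density, $\theta-b_\theta$ is standard normal.

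**Lemma 10.** Let $b_\theta\in\mathbb R^{dT}$ and $A_\theta\in\mathbb R^{dT\times n}$ be predictable, with $\|A_\theta\|^2\le\lambda$ for all $\theta$. For bounded $f$, put $F(z)=\int f(\theta)\gamma(\theta-b_\theta-A_\theta z)\,d\theta$. Then
$$\sum_{j\ge0}\frac{\|\nabla^jF(0)\|_{\rm HS}^2}{j!\,\lambda^j}\le\int f(\theta)^2\gamma(\theta-b_\theta)\,d\theta .$$

*Proof.* By rescaling, take $\lambda=1$. Draw $\theta$ from $\gamma(\theta-b_\theta)$ and an independent $\zeta\sim\mathcal N(0,I_n)$. Put
$$W=A_\theta^\top(\theta-b_\theta)+(I-A_\theta^\top A_\theta)^{1/2}\zeta .$$
Integrating out $\zeta$ gives
$$\mathbb E\big[e^{\langle z,W\rangle-\|z\|^2/2}\mid\theta\big]=\frac{\gamma(\theta-b_\theta-A_\theta z)}{\gamma(\theta-b_\theta)} .$$
The right side has mean one because $b_\theta+A_\theta z$ is predictable. Hence $W\sim\mathcal N(0,I_n)$, and $F(z)=\mathbb E[f(\theta)e^{\langle z,W\rangle-\|z\|^2/2}]$.

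The generating function of the Hermite polynomials gives $\partial^\alpha F(0)=\mathbb E[f(\theta)H_\alpha(W)]$. The variables $H_\alpha(W)/\sqrt{\alpha!}$ are orthonormal, and
$$\|\nabla^jF(0)\|_{\rm HS}^2/j!=\sum_{|\alpha|=j}(\partial^\alpha F(0))^2/\alpha!.$$
The claim is Bessel's inequality. ∎

Since $A_\theta$ is bounded, the derivatives of $F$ may be taken under the integral sign.

### A.2 Taylor U-Statistics

Differentiate (1) with respect to $w$ in a direction $\Delta$. The sum telescopes and leaves only the term of order $k+1$. Integrating along $w_s=w+s\Delta$ gives
$$\mathcal T_{w+\Delta}f-\mathcal T_wf=\frac1{k!}\int_0^1\mathrm{Ave}\,\nabla^{k+1}f(w_s)[\Delta,y_{i_1}-w_s,\dots,y_{i_k}-w_s]\,ds.\tag{2}$$

Next, let $K_j$ be symmetric kernels with mean zero in each argument. Terms with different index sets are orthogonal, so $\mathbb E(\mathrm{Ave}\,K_j)^2=\binom mj^{-1}\mathbb EK_j^2$. For $k\le m/2$ it follows that
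$$\mathbb E\Big(\sum_{j=1}^k\frac{\mathrm{Ave}\,K_j}{j!}\Big)^2\le\sum_{j=1}^k\Big(\frac2m\Big)^j\frac{\mathbb EK_j^2}{j!}.\tag{3}$$

### A.3 Outlyingness

**Lemma 11.** Let $y_1,\dots,y_{2m}$ be i.i.d. with mean $\mu$ and a covariance of norm at most $\kappa$ and trace at most $\Lambda$. Put $r_1=24(\sqrt\kappa+\sqrt{2\Lambda/m})$.

(a) The function $o$ is 1-Lipschitz, and $\|w-w'\|\le o(w)+o(w')$ for all $w,w'$.

(b) With probability at least $1-2^{-m}$, some nonempty subset of $y_1,\dots,y_m$ has its mean within $r_1$ of $\mu$.

(c) For $t\ge1$, $\Pr(o(\mu)>tr_1)\le(2t)^{-m}$.

*Proof.* (a) A maximum of distance functions is 1-Lipschitz. Let $u$ be the unit vector along $w-w'$, and let $a$ be a median of the numbers $\langle u,y_i\rangle$. The lower half of the points gives $o(w)\ge\langle u,w\rangle-a$. The upper half gives $o(w')\ge a-\langle u,w'\rangle$. Add the two inequalities.

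(b), (c) Fix $m$ indices, put $\xi_i=y_i-\mu$, and let $\tau=24t$. Scan the indices while keeping the sum $S$ of the accepted vectors. Accept $\xi_i$ if
$$\langle S,\xi_i\rangle\le\tau\sqrt\kappa\,\|S\|\quad\text{and}\quad\|\xi_i\|^2\le\tau^2\Lambda.$$
Each rejection has conditional probability at most $2/\tau^2$. Thus at least $m/2$ vectors are accepted, except with probability $2^m(2/\tau^2)^{m/2}\le(8t)^{-m}$.

An acceptance raises $\|S\|^2$ to at most $(\|S\|+\tau\sqrt\kappa)^2+\tau^2\Lambda$. By induction, $\|S\|\le\tau(n\sqrt\kappa+\sqrt{n\Lambda})$ after $n$ acceptances. For $n\ge m/2$, the accepted points therefore have mean within $tr_1$ of $\mu$. Taking $t=1$ proves (b). A union bound over at most $4^m$ index sets proves (c). ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 5

Let $d=\lfloor\Lambda/\kappa\rfloor$, and let $\phi(X)$ be uniform on $\{\pm\sqrt\kappa\}^d$. Put $a=\kappa d/N$ and $g(\theta)=\operatorname{sign}(\|\theta\|^2-d-a/2)$. The hypothesis and $\kappa\le N$ give $d\to\infty$ and $a/\sqrt d\to\infty$.

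For standard normal $Z$, the variable $\|w+Z\|^2$ has mean $d+\|w\|^2$ and variance $2d+4\|w\|^2$. Hence $J(G)\to-1$, whereas $\mathbb Eg(w+Z)\to1$ uniformly over $\|w\|^2\ge3a/4$.

The means under $\hat G$ and $\hat G^\star$ have the form $w=\sum_ip_i\phi(X_i)$, where the probability vector $p$ is independent of the sample. Given $p$, the variable $\|w\|^2$ has mean $\kappa d\sum_ip_i^2\ge a$ and relative variance at most $2/d$. Thus $J(\hat G)$ and $J(\hat G^\star)$ tend to $1$ in probability. By boundedness they also converge in $L^1$, which proves the claim. ∎

### B.2 Proof of Theorem 6

Choose $c$ so small that $r_1\le r$, $2\kappa\le m$, and $m\ge8$. The last condition can be met because $\kappa\ge1$. Put $\xi_\theta(x)=\Phi_\theta(x)-\mu_\theta$, and let $\chi(\theta)$ indicate that $B(\theta)$ exists. Write $\hat J-J(G)=E_1+E_2+E_3$, where
$$E_1=\int g(\chi-1)\,dP_G,\qquad E_2=\int g\chi\,\big(\mathcal T_{\mu_\theta}\gamma_\theta-\gamma_\theta(\mu_\theta)\big)\,d\theta,$$
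$$E_3=\int g\chi\,\big(\hat p(\theta)-\mathcal T_{\mu_\theta}\gamma_\theta\big)\,d\theta .$$

**Discarded trajectories.** Fix $\theta$. By Lemma 11, with probability at least $1-2^{1-m}$ some $w^B_\theta$ is within $r$ of $\mu_\theta$ and $o_\theta(\mu_\theta)\le r$. In that case $\chi(\theta)=1$. Hence $\mathbb EE_1^2\le2^{1-m}$.

**Expansion at the true mean.** Condition on the pilot and check blocks. Then $E_2=\sum_{j=1}^k\mathrm{Ave}\,K_j/j!$, where
$$K_j(x_1,\dots,x_j)=\int g\chi\,\nabla^j\gamma_\theta(\mu_\theta)[\xi_\theta(x_1),\dots,\xi_\theta(x_j)]\,d\theta$$
has mean zero in each argument.

Apply Lemma 10 with $f=g\chi$, with $b_\theta=\mu_\theta$, and with the columns $\sqrt{G(x)}\,\xi_\theta(x)$, $x\in\mathcal X$. Here $A_\theta A_\theta^\top=\Sigma_\theta$ and $\|\nabla^jF(0)\|_{\rm HS}^2=\mathbb EK_j^2$. Therefore $\sum_j\mathbb EK_j^2/(j!\kappa^j)\le1$, and (3) gives $\mathbb EE_2^2\le2\kappa/m$.

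**Moving the center.** Let $R_l=3\cdot2^lr$ and $\Delta^B_\theta=w^B_\theta-\mu_\theta$. Let $S_{B,0}$ be the set of $\theta$ with $\|\Delta_\theta^B\|\le R_0$. For $l\ge1$, let $S_{B,l}$ be the set with $R_{l-1}<\|\Delta_\theta^B\|\le R_l$. Then $E_3=\sum_{B,l}E_{B,l}$, where $E_{B,l}$ is obtained by replacing $g\chi$ with
$$f(\theta)=g(\theta)\,\mathbf 1\{B(\theta)=B,\ \theta\in S_{B,l}\}.$$

Fix $B$ and $l$. Define $\Delta_\theta$ by keeping the $t$-th block of $\Delta^B_\theta$ if its first $t$ blocks have joint norm at most $R_l$, and setting that block to zero otherwise. This vector is predictable, has norm at most $R_l$, and equals $\Delta_\theta^B$ wherever $f\ne0$. By (2), $E_{B,l}=\frac1{k!}\int_0^1\mathrm{Ave}\,L_s\,ds$, where
$$L_s(x_1,\dots,x_k)=\int f\,\nabla^{k+1}\gamma_\theta(\mu_\theta+s\Delta_\theta)\big[\Delta_\theta,\,\xi_\theta(x_1)-s\Delta_\theta,\dots,\xi_\theta(x_k)-s\Delta_\theta\big]\,d\theta .$$

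Condition again on the pilot and check blocks. Apply Lemma 10 with $b_\theta=\mu_\theta+s\Delta_\theta$, with the columns $\sqrt{G(x)}(\xi_\theta(x)-s\Delta_\theta)$, and with one extra column $\Delta_\theta$. Then
$$A_\theta A_\theta^\top=\Sigma_\theta+(1+s^2)\Delta_\theta\Delta_\theta^\top\preceq3R_l^2I.$$
The entries of $\nabla^{k+1}F(0)$ that use the extra column exactly once contribute $(k+1)\mathbb EL_s^2$ to its squared norm. Hence
$$\mathbb EL_s^2\le k!\,(3R_l^2)^{k+1}\int f^2\,\gamma(\theta-\mu_\theta-s\Delta_\theta)\,d\theta.\tag{4}$$

The density in (4) does not depend on the check block. If $l\ge1$ and $f(\theta)\neq0$, Lemma 11(a) gives $o_\theta(\mu_\theta)>R_{l-1}-2r\ge2^{l-1}r$. By Lemma 11(c), this has probability at most $2^{-lm}$ for each $\theta$. So the integral in (4) has expectation at most $2^{-lm}$, which is also true for $l=0$. Jensen's inequality now gives
$$\mathbb EE_{B,l}^2\le\frac{(27\cdot4^lr^2)^{k+1}}{k!}\,2^{-lm}.$$

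Since $m/8\le k+1\le m/4$ and $1/k!\le(2e/(k+1))^{k+1}$, the right side is at most
$$(432e\cdot2^{-44})^{k+1}\,2^{-lm/2}\le16^{-m}\,2^{-lm/2}.$$
Summing square roots over $l$ and over fewer than $2^m$ sets $B$ yields $(\mathbb EE_3^2)^{1/2}\le2^{1-m}$. The three bounds prove the first claim.

**Lower bound.** Take $\mathcal X=\{\pm1\}$, $\phi(x)=\sqrt\kappa\,x$, and $g=\operatorname{sign}$. Consider the two distributions with $\mathbb EX=\pm1/(4\sqrt N)$. Their samples are within total variation distance $1/2$ by Pinsker's inequality. Their values of $J$ differ by at least $c\sqrt{\kappa/N}$. Le Cam's two-point bound completes the proof. ∎

## C Lower Bounds from Polynomials on Lines

### C.1 Construction

Let $q$ be prime and $s\ge1$. Let $\mathcal U_k$ be the space of polynomials on $\mathbb F_q\times\mathbb F_q^s$ of total degree at most $k$, where $k\le q/2$. A *line* is a set $\ell=\{(t,\alpha t+\beta):t\in\mathbb F_q\}$ with $\alpha,\beta\in\mathbb F_q^s$.

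For $u\in\mathcal U_k$, let $G_u$ be the law of $(\ell,u|_\ell)$ for a uniformly random line. Take orthonormal vectors $e_{a,b}$, indexed by $a\in\mathbb F_q^{s+1}$ and $b\in\mathbb F_q$. Define the one-step computation
$$\phi(\ell,u|_\ell)=\sqrt{\kappa q^s}\,\sum_{a\in\ell}e_{a,u(a)} .$$
Let $\mu_u$ be its mean under $G_u$.

**Lemma 12.** Each $G_u$ has covariance of norm at most $\kappa$ and trace at most $\kappa q^{s+1}$. If $u'\ne u$ and $\theta\sim P_{G_u}$, then
$$\Pr(\|\theta-\mu_{u'}\|\le\|\theta-\mu_u\|)\le e^{-\kappa q/8}.$$

*Proof.* We have $\|\phi\|^2=\kappa q^{s+1}$, which bounds the trace. The vectors $\alpha t+\beta$, $t\in\mathbb F_q$, are uniform and pairwise independent. So the covariance is block diagonal in $t$. Each block is dominated by its second-moment matrix, which is diagonal with entries at most $\kappa q^s\cdot q^{-s}=\kappa$.

The mean is $\mu_u=\sqrt{\kappa q^{-s}}\sum_ae_{a,u(a)}$. By the Schwartz–Zippel lemma, $u$ and $u'$ differ on at least half of the $q^{s+1}$ points. Thus $\|\mu_u-\mu_{u'}\|^2\ge\kappa q$, and the Gaussian tail bound gives the claim. ∎

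### C.2 Proof of Theorem 7

Take $s=\kappa=1$ and $k=N$. Choose a prime $q$ with $2N\le q\le CN\log N$ and
$$\delta:=4q^{4N}e^{-q/8}\le1/6.$$
The trace is at most $q^2\le\Lambda$.

Let $\mathcal Z$ be the set of polynomials $\prod_{i=1}^N(y-\alpha_it-\beta_i)$ in the variables $(t,y)$, and let $\mathcal Z_0=\mathcal Z\cup\{0\}$. Let $A_u$ be the set of $\theta$ that are strictly closer to $\mu_u$ than to every $\mu_{u'}$ with $0\ne u'-u\in\mathcal Z_0-\mathcal Z_0$. Lemma 12 gives $P_{G_u}(A_u)\ge1-\delta$. For each $u$, the sets $A_{u+z}$, $z\in\mathcal Z_0$, are disjoint.

Suppose that a linear estimator has error at most $\varepsilon$ for every $g$ and every $G_u$. Taking $g=\mathbf 1_{A_u}$ gives
$$\big(\mathbb E_{G_u}\hat P(A_u)^2\big)^{1/2}\ge1-\delta-\varepsilon.\tag{5}$$
Next take $g=\sum_{z\in\mathcal Z}\sigma_z\mathbf 1_{A_{u+z}}$ with signs $\sigma_z$. Then $|J(G_u)|\le\delta$. Averaging over independent uniform signs gives
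$$\mathbb E_{G_u}\sum_{z\in\mathcal Z}\hat P(A_{u+z})^2\le(\varepsilon+\delta)^2.\tag{6}$$

Now draw $u$ uniformly from $\mathcal U_N$. Let $z^\star\in\mathcal Z$ be the product of the equations of the $N$ sampled lines. The polynomial $u+z^\star$ is uniform, is independent of the lines, and produces the same sample as $u$. Hence $\hat P(A_{u+z^\star})$ and $\hat P(A_u)$ have the same law. By (5) and (6), $1-\delta-\varepsilon\le\varepsilon+\delta$, so $\varepsilon\ge1/3$. ∎

### C.3 Proof of Theorem 8

Let $k$ be the smallest nonnegative integer with
$$H:=\binom{k+s+1}{s+1}>N(k+1).$$
Then $k\ge1$, and minimality gives $k^{s+1}/(s+1)!\le\binom{k+s}{s+1}\le Nk$. Since $(s+1)!\le(s+1)^s$, we obtain
$$k\le(s+1)N^{1/s},\qquad H\le N(k+s+1)\le4sN^{1+1/s}.$$

Put $y=64sN^{1+1/s}/\kappa\ge64$, and choose a prime $q\in[2y\log y,4y\log y]$. Then $q\ge2k$ and $q/\log q\ge y$, so $\kappa q\ge16H\log q$. The trace is at most
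$$\kappa q^{s+1}\le N^{2+1/s}(N/\kappa)^s(Cs\log N)^{s+1}\le\Lambda .$$

For a labeling $\sigma:\mathcal U_k\to\{\pm1\}$, let $g(\theta)$ be the label of the nearest $\mu_u$, with ties broken in a fixed order. By Lemma 12,
$$|J(G_u)-\sigma(u)|\le2q^He^{-\kappa q/8}\le2/q.$$

Draw $u$ uniformly. Its restriction to a line is a univariate polynomial of degree at most $k$. The sample therefore imposes at most $N(k+1)<H$ linear constraints on $u$, and the posterior is uniform on at least $q$ polynomials.

If the labels are independent uniform signs, the squared posterior mean of $\sigma(u)$ has expectation at most $1/q$. So for some fixed labeling, every estimator of $\sigma(u)$ has average squared error at least $1-1/q$. Every estimator of $J$ then has worst-case error at least $\sqrt{1-1/q}-2/q\ge0.9$.

For the last assertion, take $s=\lceil2/\eta\rceil\le3/\eta$. Then $N^{1/s}(N/\kappa)^s\le N^{5\eta/6}$. ∎

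## D Nonlinear Estimation

In this appendix $T=1$. Thus $J(G)=h(\mu)$, where $\mu=\mathbb E_G\phi(X)$ and $h(w)=\int g(\theta)\gamma(\theta-w)\,d\theta$. The function $h$ extends to an entire function on $\mathbb C^d$. Lemma 10 with $A_\theta=I$ gives
$$\sum_{j\ge0}\|\nabla^jh(w)\|_{\rm HS}^2/j!\le1\qquad(w\in\mathbb R^d).\tag{7}$$

We let $G$ be drawn from a finitely supported prior on distributions satisfying Assumption 2. Write $e(W)=\mathbb E\|\mu-\mathbb E[\mu\mid W]\|^2$, and let $I(\cdot\,;\cdot)$ denote mutual information. We use the Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi$.

### D.1 Centers with Undetectable Error

**Lemma 13.** Let $\bar\mu=\mathbb E\mu$, let $Z$ be an independent standard normal vector, and put
$$\mathsf K=\mathrm{KL}\big(\mathrm{Law}(\sqrt8(\mu-\bar\mu)+Z)\,\|\,\mathcal N(0,I)\big).$$
If $m\ge8\kappa$, some estimator based on $m$ examples has prior-averaged squared error at most $C(\kappa+\mathsf K)/m$.

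*Proof.* Let $k=\lfloor m/2\rfloor$, let $h_k$ be the Taylor polynomial of $h$ of degree $k$ at $\bar\mu$, and let $f=h-h_k$. With $y_i=\phi(X_i)$, identity (2) gives $\mathcal T_{\bar\mu}h=\mathcal T_{\bar\mu}h_k=\mathcal T_\mu h_k$. Define
$$V(w)=\sum_{j=0}^k4^{-j}\|\nabla^jf(w)\|_{\rm HS}^2/j!.$$
By (3), (7), and the covariance bound, the squared error of $\mathcal T_{\bar\mu}h$ given $G$ is at most
$$f(\mu)^2+\sum_{j=1}^k\Big(\frac{2\kappa}m\Big)^j\frac{\|\nabla^jh_k(\mu)\|_{\rm HS}^2}{j!}\le\frac{4\kappa}m+2V(\mu).$$
After truncation to $[-1,1]$, it is at most $4\kappa/m+4\min(1,V(\mu))$.

Let $z_\tau$ be a circularly symmetric complex Gaussian vector with independent coordinates of variance $\tau$. Orthogonality of monomials gives the identity (Bargmann, 1961)
$$\mathbb E|f(w+z_\tau)|^2=\sum_{j\ge0}\tau^j\|\nabla^jf(w)\|_{\rm HS}^2/j!.$$
In particular, $V(w)\le\mathbb E|f(w+z_{1/4})|^2$. Since $f$ vanishes to order $k$ at $\bar\mu$, inequality (7) gives
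$$\mathbb EV(\bar\mu+z_{1/4})\le\mathbb E|f(\bar\mu+z_{1/2})|^2\le2^{-k}.$$

The function $\psi=\log(1+2^kV)$ is the logarithm of a sum of squared moduli of entire functions. It is therefore subharmonic on every complex line, and circular symmetry gives $\psi(w)\le\mathbb E\psi(w+z_{1/4})$.

The real part of $z_{1/4}$ has covariance $I/8$. So the divergence between the laws of $\mu+z_{1/4}$ and $\bar\mu+z_{1/4}$ equals $\mathsf K$. Consequently,
$$\mathbb E\psi(\mu)\le\mathbb E\psi(\mu+z_{1/4})\le\mathsf K+\log\mathbb Ee^{\psi(\bar\mu+z_{1/4})}\le\mathsf K+\log2 .$$
By concavity, $\min(1,V)\le\psi/\log(1+2^k)$, which completes the proof. ∎

### D.2 Replacing Side Information by Examples

**Lemma 14.** Suppose $\|\mu\|\le R$ under the prior. Let $S=(X_1,\dots,X_k)$, and let $W$ be conditionally independent of $S$ given $G$. With $b=I(W;X_1)$,
$$e(S)\le e(W)+C\sqrt{\frac{\kappa(\Lambda+R^2)(1+b)}k}+C\,\frac{R^2(1+b)}k .$$

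*Proof.* Draw $G'$ from the posterior given $S$, draw $G''$ from the posterior given $W$, and draw $X'\sim G''$. Use fresh randomness for each draw, so that
$$G'-S-G-W-G''-X'$$
is a Markov chain. Let $\mu',\mu''$ be the means under $G',G''$, and put $v=\phi(X')$.

Let $\hat\mu=\mathbb E[\mu\mid S]$ and $w=\mathbb E[\mu\mid W]$. Expand $\|\mu-w\|^2$ around $\hat\mu$ and use $\mathbb E\langle\mu-\hat\mu,\hat\mu\rangle=0$. This gives
$$e(S)-e(W)\le2\,\mathbb E\langle\mu-\hat\mu,w\rangle=2\,\mathbb E\langle\mu-\mu',v\rangle.\tag{8}$$

For a fixed vector $u$ and $1\le j\le k$, let $M_j(u)$ be the median of $j$ block means of the numbers $\langle u,\phi(X_i)\rangle$, with blocks of size $\lfloor k/j\rfloor$. Chebyshev's and Hoeffding's inequalities give
$$\Pr\Big(|M_j(u)-\langle u,\mu\rangle|>\|u\|\sqrt{8\kappa j/k}\Big)\le e^{-j/8}.$$
Let $L(G,S,u)$ be the largest $j$ for which this deviation occurs, or zero if there is none. Then $\mathbb Ee^{L(G,S,u)/16}\le17$.

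The pairs $(G,S)$ and $(G',S)$ have the same law. By data processing, each has mutual information at most $I(W;X')=b$ with $X'$. The Donsker–Varadhan inequality therefore shows that
$$L^\star=1+\max\{L(G,S,v),L(G',S,v)\}$$
satisfies $\mathbb EL^\star\le C(1+b)$.

If $L^\star\le k$, then $M_{L^\star}(v)$ is accurate for both $\mu$ and $\mu'$, so
$$|\langle\mu-\mu',v\rangle|\le2\|v\|\sqrt{8\kappa L^\star/k}.$$
Since $\mathbb E\|v\|^2\le\Lambda+R^2$, the Cauchy–Schwarz inequality bounds this part of (8) by the square-root term of the lemma.

The event $L^\star>k$ has probability $p\le C(1+b)/k$. We have $|\langle\mu-\mu',\mu''\rangle|\le2R^2$ and $\mathbb E\langle\mu-\mu',v-\mu''\rangle^2\le4R^2\kappa$. This event therefore contributes at most $2R^2p+2R\sqrt{\kappa p}$ to the last expectation in (8), which is within the claimed bound. ∎

### D.3 Proof of Theorem 9

Put $\varrho=\Lambda/N^2\ge1$, $x=\varrho(\kappa/N)^{1/3}$, and $m=\lfloor N/4\rfloor$. We may assume that $x$ is smaller than a suitable constant, since otherwise the zero estimator suffices. In particular, $m\ge8\kappa$.

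**Localization.** Use $2m$ examples to find a minimizer $w$ of the outlyingness. By Lemma 11, $\|\mu-w\|\le R:=2r_1$ with probability at least $1-2^{-m}$. Here $R^2\le C\varrho N$.

After translating $\phi$ and $g$, it suffices to construct a $[-1,1]$-valued estimator from $2m$ further examples for the distributions with $\|\mu\|\le R$. These estimators form a compact convex set. The average risk is continuous and convex in the estimator, and linear in the prior. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk for every finitely supported prior.

**Choice of a center.** Fix such a prior, and let $X_1,X_2,\dots$ be i.i.d. given $G$. Let $Y=\sqrt8\mu+Z$ with independent standard normal $Z$. Put
$$e_n=e(X_{1:n}),\qquad e_n^Y=e(X_{1:n},Y),\qquad b_n=I(Y;X_{n+1}\mid X_{1:n}).$$
Let $\mathsf K_n$ be the divergence of Lemma 13 for the posterior given $X_{1:n}$. Decomposing the Gaussian log-likelihood ratio gives
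$$\mathbb E\mathsf K_n=4e_n-I(\mu;Y\mid X_{1:n}).$$

The identity of Guo, Shamai, and Verdú (2005) states that $I(\mu;\sqrt8\mu+Z)=\frac12\int_0^8e(\sqrt t\mu+Z)\,dt$. Its integrand is nonincreasing. Applying it to the posterior gives $I(\mu;Y\mid X_{1:n})\ge4e_n^Y$, so
$$\mathbb E\mathsf K_n\le4(e_n-e_n^Y).$$

The same identity and the chain rule give $\sum_{n<m}b_n\le I(\mu;Y)\le4R^2$. Telescoping gives $\sum_{n<m}(e_n-e_{n+k})\le kR^2$ for every $k\ge1$. Bound $e_{n+k}-e_n^Y$ by applying Lemma 14 to the posterior, with $W=Y$. Averaging over $n$ and using Jensen's inequality, we obtain
$$\frac1m\sum_{n=0}^{m-1}\mathbb E\mathsf K_n\le C\Big(k\varrho+\varrho N\sqrt{\frac\kappa k}+\frac{\varrho^2N}k\Big).$$
For $k=\lceil(\kappa N^2)^{1/3}\rceil$, the right side is at most $CN(x+x^2)\le CNx$. Hence some $n<m$ has $\mathbb E\mathsf K_n\le CNx$.

**Estimation.** Form the posterior from $n$ examples, and apply Lemma 13 to it with $m$ fresh examples. The additional examples and the variable $Y$ above were used only in the analysis. The Bayes risk is at most $C(\kappa+Nx)/m\le Cx$. Failure of localization adds at most $4\cdot2^{-m}\le Cx$. ∎
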